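\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large\bf The Complexity of Bayesian Distributionally Robust Nash Equilibria\\ in Logit Price Competition}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Liu, Su and Xu \cite{LSX} introduced the Bayesian distributionally robust Nash equilibrium (BDRNE) and applied it to price competition under logit demand. We ask how accurately such an equilibrium can be computed. We consider markets with $n$ firms, finitely many scenarios and models, small market shares and nearly constant price sensitivity. Without ambiguity, these markets have a unique equilibrium, and Gauss--Seidel iteration converges to it linearly. For every fixed rational Kullback--Leibler radius $\epsilon\in(0,1]$, we prove that it is PPAD-hard to come within $c\sqrt\epsilon$ of a BDRNE, or to attain relative regret $c\epsilon$, even when the firms share one posterior over $n$ models. Here $c>0$ is an absolute constant. Both orders are optimal among markets in which ambiguity lowers profits by a fraction $O(\sqrt\epsilon)$, since ignoring the ambiguity attains them. With a single nominal distribution the threshold is different. Regret $c\epsilon^2/\ln^2n$ is PPAD-hard, whereas for inputs of polynomial size any regret $\delta$ with $\delta\ln^2n\to\infty$ is attainable in time $\exp(n^{o(1)})$, and any constant regret in quasi-polynomial time. The constructions also give a three-firm market in which Gauss--Seidel iteration stays away from every BDRNE, and markets with at least $2^{n/2}$ equilibria.

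\section{Introduction}

Consider a market in which each of $n$ firms sells one product and chooses its price. Product $j$ has a vector of characteristics $x_j$ and a marginal cost $c_j$. The customers' tastes and price sensitivity form a random vector $\xi=(\beta,\alpha)$. We suppose that $\xi$ takes finitely many values $(\beta_s,\alpha_s)$, $s\in S$, called scenarios, and we measure each price $p_j\ge0$ from marginal cost. With $a_{js}:=\beta_s^Tx_j-\alpha_sc_j$, the multinomial logit (MNL) share and the profit of firm $j$ are
\[
q_j(p,s):=\frac{e^{a_{js}-\alpha_sp_j}}{D(p,s)},\qquad
u_j(p,s):=p_jq_j(p,s),\qquad\text{where}\quad D(p,s):=1+\sum_{k=1}^ne^{a_{ks}-\alpha_sp_k}.
\]

The distribution of $\xi$ is seldom known. In the Bayesian distributionally robust approach of Shapiro et al.~\cite{SZL}, firm $j$ holds a posterior $\mu_j$ over a family of nominal distributions, or models, $\{Q_\theta:\theta\in\Theta\}$. It surrounds each model by a Kullback--Leibler (KL) ball and averages the worst cases. Write
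\[
\rho_P(U):=\min\{\E_Q[U]:\KL(Q\|P)\le\epsilon\}.
\]
The robust profit and the Bayesian average profit of firm $j$ are
\[
V_j(p):=\sum_{\theta\in\Theta}\mu_j(\theta)\,\rho_{Q_\theta}\big(u_j(p,\cdot)\big),\qquad
\bar V_j(p):=\sum_{\theta\in\Theta}\mu_j(\theta)\,\E_{Q_\theta}\big[u_j(p,\cdot)\big].
\]
Liu, Su and Xu \cite{LSX} call a pure equilibrium for the payoffs $V_j$ a Bayesian distributionally robust Nash equilibrium (BDRNE), and one for the payoffs $\bar V_j$ a Bayesian average Nash equilibrium (BANE). They prove existence under concavity. They bound the distance between the two equilibria under uniqueness and a growth condition. For computation they propose Gauss--Seidel iteration, in which the firms best respond in turn, applied to a sample average approximation. We take $K:=|\Theta|$ to be finite, as it is in that approximation.

We ask whether uniqueness and an efficient algorithm follow if the market is sufficiently well behaved. Accordingly, we let the price sensitivity vary by at most ten percent and keep every share below one tenth (Assumption~\ref{ass}). All prices outside $J:=[1,5/4]$ are then strictly dominated.

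\begin{definition}[Approximate BDRNE]
A vector $p\in J^n$ is a $\delta$-BDRNE, or has relative regret at most $\delta$, if
\[
\max_{t\ge0}V_j(t,p_{-j})-V_j(p)\le\delta\,\bar V_j(p),\quad\text{for } j=1,\dots,n.
\]
The \emph{ambiguity premium} of the market is $\kappa:=\max_j\max_{p\in J^n}\big(1-V_j(p)/\bar V_j(p)\big)$.
\end{definition}

Without ambiguity, small shares are known to help. Aksoy-Pierson et al.~\cite{AAF} prove existence and uniqueness of mixed logit price equilibria under bounds on the shares. General concave games, in contrast, are PPAD-complete \cite{PVZ}. So are approximate mixed equilibria of Bertrand networks \cite{HS}, which have a different demand structure. For robust games, Gangwani and Sinha \cite{GS} prove PPAD-completeness for finite games with several coherent risk measures, and Lanzetti et al.~\cite{Lanz} prove membership in PPAD for strategically robust equilibria. Those two works start from finite games, which are hard before any ambiguity is added. Here the game without ambiguity is a contraction, so any hardness comes from the ambiguity. For a single decision maker, Dellaporta et al.~\cite{DOD} reduce the computational cost by replacing the average of worst cases with one KL ball, centered for instance at the posterior predictive distribution. Li \cite{Li} bounds the number of samples needed to evaluate a worst case over one divergence ball. We are not aware of earlier complexity bounds for the BDRNE price game.

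Our contributions, all under Assumption~\ref{ass} and for a fixed rational $\epsilon\in(0,1]$, are the following.

\begin{itemize}
\item \textbf{The limit for BDRNE.} If $\kappa=O(\sqrt\epsilon)$, the BANE is an $O(\epsilon)$-BDRNE and lies within $O(\sqrt\epsilon)$ of every BDRNE (Proposition~\ref{pro:bane}). In markets with $\kappa\le2\sqrt\epsilon$, it is PPAD-hard to improve either guarantee by more than a constant factor (Theorem~\ref{the:many}). This holds with seven product characteristics and a common posterior over $K=n$ models. In the worst case, therefore, no efficient method is of better order than ignoring the ambiguity, unless all of PPAD is solvable in polynomial time.

\item \textbf{The limit for a single ball.} For $K=1$, regret $c\epsilon^2/\ln^2n$ is PPAD-hard (Theorem~\ref{the:one}). We give an algorithm showing that the order $1/\ln^2n$ is exact for inputs of polynomial size, unless PPAD has subexponential algorithms (Theorem~\ref{the:alg} and Corollary~\ref{cor:threshold}). For fixed $K$ and fixed regret, it runs in quasi-polynomial time. The hardness at constant regret is thus due to the averaging of many worst cases, which is the distinguishing feature of the BDRNE model.

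\item \textbf{Unconditional consequences.} Gauss--Seidel iteration can stay at distance $c\sqrt\epsilon$ from every BDRNE of a three-firm market. There can also be $2^{n/2}$ equilibria at mutual distance at least $c\sqrt\epsilon$ (Corollary~\ref{cor:gs}). Hence concavity alone does not justify the statement about limit points in \cite[Section 2.4]{LSX}, and the uniqueness assumed in \cite[Section 3.2]{LSX} does not follow from small shares.
\end{itemize}

Section~\ref{se:basic} collects basic estimates and compares BDRNE with BANE. Section~\ref{se:lower} proves the lower bounds, and Section~\ref{se:alg} gives the algorithm. Section~\ref{se:end} discusses limitations and open questions.

Throughout, $\|\cdot\|$ is the maximum norm, $\partial_k:=\partial/\partial p_k$, and $[s]$ is the point mass at $s$. The constants $c,C>0$, and those implicit in $O(\cdot)$, are absolute.

\section{BDRNE in price competition with small shares}\label{se:basic}

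\subsection{Basic properties}

\begin{assumption}\label{ass}
For all $j$ and $s$, we have $9/10\le\alpha_s\le1$ and $e^{a_{js}}\le1/9$.
\end{assumption}

The upper bound on $\alpha_s$ is a choice of currency, and the bound on $a_{js}$ gives $q_j\le1/10$ for all $p\ge0$. The derivative
\begin{equation}\label{eq:du}
\partial_ju_j=q_j\big(1-\alpha_sp_j(1-q_j)\big)
\end{equation}
is positive for $p_j\le1$ and negative for $p_j\ge5/4$, so all best responses lie in the interior of $J$. The action intervals of \cite[Section 3.1]{LSX} contain $[0,2]$. The equilibria are therefore the same whether prices range over those intervals, over $J$ or over $[0,\infty)$.

In the next lemma we also allow $a_{ks}=-\infty$, meaning that product $k$ has no demand in scenario $s$. A \emph{weighted profit} of firm $j$ is a function $F=\sum_s\omega_su_j(\cdot,s)\not\equiv0$ with all $\omega_s\ge0$.

\begin{lemma}\label{lem:basic}
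Let Assumption~\ref{ass} hold, let $F$ be a weighted profit of firm $j$, and let $p,p'\in J^n$.
\begin{itemize}
\item[(i)] $|\partial_ju_j(p,s)|\le u_j(p,s)/5$ and $u_j(p',s)\le e^{2\|p-p'\|}u_j(p,s)$. The second inequality also holds for $F$, $V_j$ and $\bar V_j$.
\item[(ii)] $F(p')/4\le-\partial_{jj}F(p)\le3F(p')$.
\item[(iii)] The maximizer of $F(\cdot,p_{-j})$ is Lipschitz in $p$ with modulus $1/3$. If $1-\alpha_s=O(\sigma)$ and $q_j=O(\sigma)$ on $J^n\times S$, the modulus is $O(\sigma)$.
\item[(iv)] Let $W$ be a pointwise minimum of weighted profits of firm $j$, and let $b$ maximize $W(\cdot,p_{-j})$. Then $W(b,p_{-j})-W(t,p_{-j})\ge W(p')(t-b)^2/8$ for all $t\in J$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.} \underline{Part (i)}. We have $\partial_j\ln u_j=1/p_j-\alpha_s(1-q_j)$, and both terms lie in $[4/5,1]$. Moreover, $\sum_{k\ne j}|\partial_k\ln u_j|=\alpha_s\sum_{k\neq j}q_k\le1$. The resulting multiplicative bound is preserved by nonnegative combinations and by minima.

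\underline{Parts (ii) and (iii)}. Put $\chi:=\alpha_sp_j(1-2q_j)\in[0.72,1.25]$. Differentiating \eqref{eq:du} gives
\[
-\partial_{jj}u_j=\alpha_sq_j(1-q_j)(2-\chi),\qquad \partial_{jk}u_j=\alpha_sq_jq_k(1-\chi)\quad(k\ne j).
\]
Thus $0.48\,u_j\le-\partial_{jj}u_j\le1.28\,u_j$. By (i), $F$ varies by a factor of at most $e^{1/2}$ on $J^n$, which proves (ii). Next,
\[
\sum_{k\ne j}|\partial_{jk}u_j|\le\frac{|1-\chi|}{2-\chi}\,|\partial_{jj}u_j|\le\frac13|\partial_{jj}u_j|,
\]
so the implicit function theorem gives the modulus $1/3$. Under the additional conditions, \eqref{eq:du} shows that the maximizer is $1+O(\sigma)$. Then $\chi=1+O(\sigma)$ at the maximizer, and the modulus is $O(\sigma)$.

\underline{Part (iv)}. By (ii), each function in the minimum is strongly concave in $p_j$ with modulus $W(p')/4$. Hence so is $W$.
\hfill$\Box$

\medskip
Part (iv) applies to $V_j$. Robust best responses are therefore unique and continuous, and Brouwer's theorem gives a BDRNE.

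The next lemma is based on the familiar exponential form of the worst-case density \cite{HH}. When the nominal distribution $P$ is understood, we write $\rho$ for $\rho_P$ and $\E$ for $\E_P$.

\begin{lemma}\label{lem:worst}
Let $\epsilon>0$, and let $U>0$ be a random variable with finitely many values. Then $\rho(U)$ depends only on the law of $U$, and it is attained at a density $r=dQ/dP$ that is a nonincreasing function of $U$. Every minimizing density satisfies
\begin{equation}\label{eq:tails}
r\le e^{-\epsilon(U/\E U-1)}\ \text{ on }\{U>\E U\},\qquad
\E[r\,1_{\{r>\Lambda\}}]\le\frac{\epsilon}{\ln\Lambda-1}\ \text{ for }\Lambda>e.
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} The function $r\ln r-r+1$ is nonnegative, has mean at most $\epsilon$, and exceeds $r(\ln\Lambda-1)$ where $r>\Lambda$. This gives the second bound.

Discard values of probability zero, and let $A:=\{U=\min U\}$. If $P(A)\ge e^{-\epsilon}$, then $P(\cdot\,|A)$ is a minimizer and every minimizer vanishes off $A$, so all claims hold.

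Otherwise consider $r=e^{(\nu-U)/\lambda}$, where $\nu$ normalizes $r$. Its divergence tends to $-\ln P(A)>\epsilon$ as $\lambda\downarrow0$ and to $0$ as $\lambda\to\infty$, so it equals $\epsilon$ for some $\lambda>0$. For any feasible density $r'$,
\[
\E[r'U]=\nu-\lambda\E[r'\ln r']+\lambda\E[r'\ln(r'/r)]\ge\nu-\lambda\epsilon=\E[rU],
\]
with equality only if $r'=r$. Since $\E[rU]>0$, and by Jensen's inequality, $\lambda\epsilon\le\nu\le\E U$. This gives the first bound.
\hfill$\Box$

\subsection{Relation between BDRNE and BANE}

Part (i) below is the usual diagonal dominance argument; compare \cite{AAF}. Part (ii) is a version of the comparison in \cite[Section 2.2]{LSX} that requires neither uniqueness nor a growth condition and is uniform in $n$.

\begin{proposition}\label{pro:bane}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[(i)] There is a unique BANE $\bar p$. From any point of $J^n$, each Gauss--Seidel sweep for the payoffs $\bar V_j$ divides the distance to $\bar p$ by at least $3$.
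\item[(ii)] The vector $\bar p$ is an $O(\kappa^2+\epsilon)$-BDRNE, and every BDRNE $p$ satisfies $\|p-\bar p\|=O(\kappa+\sqrt\epsilon)$.
\end{itemize}
\end{proposition}

\noindent\textbf{Proof.} Part (i) follows from Lemma~\ref{lem:basic}(iii), because $\bar V_j$ is a weighted profit.

For part (ii), fix $p\in J^n$ and $\theta$, and let $r$ be a minimizing density for $U=u_j(p,\cdot)$. By \eqref{eq:tails}, $U\le\E U$ wherever $r>1$. Pinsker's inequality then gives
\[
\E[|r-1|U]=\E U-\rho(U)+2\E[(r-1)_+U]\le\E U-\rho(U)+\sqrt{2\epsilon}\,\E U.
\]
Let $F$ be any weighted profit obtained by averaging, under $\mu_j$, distributions that are worst at $p$. Then $F\ge V_j$ and $F(p)=V_j(p)$. By Lemma~\ref{lem:basic}(i),
\begin{equation}\label{eq:grad}
|\partial_jF(p)-\partial_j\bar V_j(p)|\le d\,\bar V_j(p),\qquad d:=(\kappa+\sqrt{2\epsilon})/5.
\end{equation}

At $p=\bar p$ we have $\partial_j\bar V_j=0$, so Lemma~\ref{lem:basic}(ii) yields
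\[
V_j(t,\bar p_{-j})-V_j(\bar p)\le d\,\bar V_j(\bar p)|t-\bar p_j|-V_j(\bar p)(t-\bar p_j)^2/8,\qquad t\in J.
\]
If $\kappa\le1/2$, the right side is at most $4d^2\bar V_j(\bar p)$. If $\kappa>1/2$, it suffices that every point of $J^n$ is a $1$-BDRNE, by Lemma~\ref{lem:basic}(i).

Now let $p$ be a BDRNE. The two one-sided derivatives of $V_j$ in $p_j$ enclose zero, and by Danskin's theorem both have the form $\partial_jF(p)$ above. So \eqref{eq:grad} gives $|\partial_j\bar V_j(p)|\le d\,\bar V_j(p)$. By Lemma~\ref{lem:basic}(ii), $p_j$ is within $4d$ of the maximizer of $\bar V_j(\cdot,p_{-j})$. Hence $\|p-\bar p\|\le4d+\|p-\bar p\|/3$.
\hfill$\Box$

\medskip
A second moment bound suffices for $\kappa=O(\sqrt\epsilon)$. Indeed, for $t>0$,
\[
\rho(U)\ge-t^{-1}\big(\epsilon+\ln\E e^{-tU}\big)\ge\E U-\epsilon/t-t\,\E[U^2]/2.
\]
Thus $\kappa\le\sqrt{2B\epsilon}$ if $\E_{Q_\theta}[u_j^2]\le B(\E_{Q_\theta}u_j)^2$ on $J^n$ for all $j$ and $\theta$.

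\section{Lower bounds for computing a BDRNE}\label{se:lower}

In the computational statements, the input lists the characteristics, costs, scenarios, models and posteriors as rational numbers.

\subsection{Threshold networks}

We use a variant of the threshold games of Papadimitriou and Peng \cite{PP}. A \emph{network} has nodes $1,\dots,n$. Node $j$ has a threshold $\tau_j\in\{1/3,2/3\}$ and a set $I_j\not\ni j$ of one or two input nodes. Each node belongs to at most two input sets. A vector $z\in\mathbb R^n$ is a \emph{$\gamma$-solution} if, at every node $j$,
\begin{equation}\label{eq:gate}
z_j\ge-\gamma,\qquad
\sum_{k\in I_j}z_k\ge\tau_j+\gamma\ \Rightarrow\ z_j\le\gamma,\qquad
\sum_{k\in I_j}z_k\le\tau_j-\gamma\ \Rightarrow\ z_j\ge1-\gamma.
\end{equation}
Any vector within $\gamma$ of a $\gamma$-solution is a $3\gamma$-solution.

\begin{lemma}\label{lem:net}
Finding a $1/10$-solution of a network is PPAD-hard.
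\end{lemma}

\noindent\textbf{Proof.} This is a routine consequence of \cite{DFHM}. In \textsc{Pure-Circuit}, each node is an output of exactly one gate, and the nodes must be given values in $\{0,1,\bot\}$ subject to the following rules.
\begin{itemize}
\item A NOT gate (one input) or a NOR gate (two inputs) outputs $1$ if all its inputs are $0$, and outputs $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}
The nodes of a gate are distinct. The problem is PPAD-complete even if each node is an input of exactly one gate \cite[Corollary 2.3]{DFHM}.

Read $z_j\le1/10$ as $0$, read $z_j\ge9/10$ as $1$, and read other values as $\bot$. A node with threshold $1/3$ then implements NOT or NOR. For a PURIFY gate, feed the input to two auxiliary nodes with thresholds $1/3$ and $2/3$, and follow each by a NOT gate. Inputs in $\{0,1\}$ are copied. No number is within $1/10$ of both thresholds, so at least one output always lies in $\{0,1\}$.
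\hfill$\Box$

\subsection{Firms as threshold gates}

A maxmin objective has a kink where the worst case changes, as is familiar from portfolio choice \cite{DW}. We give each firm two scenarios in which it earns almost the same profit but faces slightly different price sensitivities. The prices of its input firms decide which scenario is worse, and hence which sensitivity receives more weight.

Fix a network and set $\gamma:=1/30$. Let $\sigma>0$ be a sufficiently small absolute rational constant; the constants in $O(\cdot)$ do not depend on it. Let $w\in(0,1]$ and $m>0$, and put
\[
h:=w\sigma^2/20.
\]
A \emph{template} assigns to each firm $j$ a reference scenario $s_j$ and a probe scenario $s_j'$. On these scenarios it specifies target shares $q^\circ_{ks}\ge0$ and weights $\omega_{js}\ge0$. We require the following for all $j$ and $s$.
\begin{itemize}
\item[(T1)] $\alpha_{s_j}=1$, $\alpha_{s_j'}=1-\sigma^2$, and $\sum_kq^\circ_{ks}\le5\sigma$.
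\item[(T2)] $q^\circ_{js_j}=m$, $q^\circ_{js_j'}=me^{-\sigma h\tau_j}$, and $\sum_k\big|q^\circ_{ks_j'}-q^\circ_{ks_j}-\sigma1_{\{k\in I_j\}}\big|\le\sigma^2$.
\item[(T3)] $\omega_{js_j}\ge w$ and $m/2\le\sum_s\omega_{js}q^\circ_{js}\le4m$.
\end{itemize}
Define base prices and intercepts by
\begin{equation}\label{eq:calib}
p_j^\circ:=\frac{\sum_s\omega_{js}q^\circ_{js}}{\sum_s\omega_{js}\alpha_sq^\circ_{js}(1-q^\circ_{js})},\qquad
e^{a_{js}}:=\frac{q^\circ_{js}\,e^{\alpha_sp_j^\circ}}{1-\sum_kq^\circ_{ks}}.
\end{equation}
Then $1<p_j^\circ=1+O(\sigma)$, and Assumption~\ref{ass} holds. For $p=p^\circ+y\in J^n$,
\begin{equation}\label{eq:shares}
q_j(p,s)=\frac{q^\circ_{js}\,e^{-\alpha_sy_j}}{1+\sum_kq^\circ_{ks}(e^{-\alpha_sy_k}-1)}=(1+O(\sigma))\,q^\circ_{js}\,e^{-y_j}.
\end{equation}
With these intercepts, define
\[
F_j:=\sum_s\omega_{js}u_j(\cdot,s),\qquad G_j:=F_j+w\big(u_j(\cdot,s_j')-u_j(\cdot,s_j)\big),\qquad\Phi_j:=\min\{F_j,G_j\}.
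\]
By (T3), both $F_j$ and $G_j$ are weighted profits. Finally, let
\[
z(p):=(p-p^\circ)/h,\qquad Y:=\{p\in J^n:-\gamma\le z_j(p)\le300\text{ for all }j\}.
\]

\begin{lemma}[Simulation of a network]\label{lem:sim}
Let $0<\delta\le(\sigma^3w/340)^2$. Consider any market satisfying Assumption~\ref{ass} such that, for some $\ell>0$ and all $j$,
\begin{equation}\label{eq:approx}
|\ell V_j-\Phi_j|\le\delta m\quad\text{and}\quad\ell\bar V_j\le10m\quad\text{on }J^n.
\end{equation}
\begin{itemize}
\item[(i)] Let $p\in Y$, and let $t\in J$ satisfy $V_j(t,p_{-j})\ge\max V_j(\cdot,p_{-j})-\delta\bar V_j(p)$. Then $(t,p_{-j})\in Y$, and $z(t,p_{-j})$ satisfies \eqref{eq:gate} at node $j$.
\item[(ii)] If $p$ is a $\delta$-BDRNE, then $z(p)$ is a $\gamma$-solution.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.} Let $f_j(p)$, $g_j(p)$ and $b_j(p)$ maximize $F_j$, $G_j$ and $\Phi_j$, respectively, in the $j$-th price. By concavity, $b_j$ lies between $f_j$ and $g_j$.

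We first locate $f_j$ and $g_j$. By \eqref{eq:du} and \eqref{eq:calib}, $\partial_jF_j(p^\circ)=0$, so $f_j(p^\circ)=p_j^\circ$. By (T1) and (T2),
\[
\partial_jG_j(p^\circ)=w\big(m\sigma^2p_j^\circ(1-m)+O(m\sigma h)\big)=20mh\,(1+O(\sigma)).
\]
Both $F_j(p^\circ)$ and $G_j(p^\circ)$ lie in $[m/3,5m]$. Lemma~\ref{lem:basic}(ii) gives $m/12\le-\partial_{jj}G_j\le15m$, and therefore
\[
h\le g_j(p^\circ)-p_j^\circ\le250h.
\]
By Lemma~\ref{lem:basic}(iii), $f_j$ and $g_j$ are Lipschitz with modulus $O(\sigma)$.

Now take any $p\in J^n$ and any $t\in J$ satisfying the inequality in (i). By \eqref{eq:approx}, $t$ maximizes $\Phi_j(\cdot,p_{-j})$ to within $12\delta m$. Lemma~\ref{lem:basic}(iv) with $p'=p^\circ$ gives
\begin{equation}\label{eq:tb}
|t-b_j(p)|\le\sqrt{288\,\delta}\le\sigma h.
\end{equation}
Consequently, both $t-p_j^\circ$ and $b_j(p)-p_j^\circ$ lie in
\begin{equation}\label{eq:range}
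[-E,\ 250h+E],\qquad\text{where } E=O(\sigma)\big(\|p-p^\circ\|+h\big).
\end{equation}

\underline{Part (i)}. For $p\in Y$ we have $E=O(\sigma h)$, so $(t,p_{-j})\in Y$. Put $y:=(b_j(p),p_{-j})-p^\circ$. Then $\|y\|\le300h$. Since $h\le\sigma^2$, the logarithm of the denominator in \eqref{eq:shares} is $-\sum_kq^\circ_{ks}y_k+O(\sigma^3h)$. By (T2),
\begin{align*}
\ln\frac{u_j(p^\circ+y,s_j')}{u_j(p^\circ+y,s_j)}
&=-\sigma h\tau_j+\sigma^2y_j+\sum_k\big(q^\circ_{ks_j'}-q^\circ_{ks_j}\big)y_k+O(\sigma^3h)\\
&=\sigma h\Big(\sum_{k\in I_j}z_k(p)-\tau_j+O(\sigma)\Big).
\end{align*}
If the input sum is at least $\tau_j+\gamma$, this is positive. Then $\Phi_j=F_j$ near $p^\circ+y$, so $b_j(p)=f_j(p)=p_j^\circ+O(\sigma h)$. If the input sum is at most $\tau_j-\gamma$, then in the same way $b_j(p)=g_j(p)\ge p_j^\circ+h-O(\sigma h)$. Together with \eqref{eq:tb}, this proves \eqref{eq:gate} for small $\sigma$.

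\underline{Part (ii)}. Apply \eqref{eq:range} with $t=p_j$ for every $j$. For small $\sigma$ this gives first $\|p-p^\circ\|\le300h$ and then $p\in Y$. Part (i) now applies at every node.
\hfill$\Box$

\subsection{Hardness of BDRNE}

\begin{theorem}[Many models]\label{the:many}
There is an absolute constant $c>0$ such that, for every fixed rational $\epsilon\in(0,1]$, both of the following tasks are PPAD-hard:
\begin{itemize}
\item[(a)] finding a $c\epsilon$-BDRNE;
\item[(b)] finding a point within distance $c\sqrt\epsilon$ of some BDRNE.
\end{itemize}
This holds for markets satisfying Assumption~\ref{ass} with $\kappa\le2\sqrt\epsilon$, seven product characteristics, $K=n$ models with three atoms each, and a common uniform posterior.
\end{theorem}

\noindent\textbf{Proof.} \underline{Step 1: the template}. Given a network, take $2n$ distinct scenarios $s_i,s_i'$, and put $P_i:=\frac12[s_i]+\frac12[s_i']$. The KL ball around $P_i$ consists of the distributions on $\{s_i,s_i'\}$ whose two weights lie in $[\frac{1-w}2,\frac{1+w}2]$, for some $w\in(0,1]$. The divergence at an endpoint lies between $w^2/2$ and $w^2$, so
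\[
\sqrt\epsilon\le w\le\sqrt{2\epsilon}.
\]

Let $m:=\sigma$ and $A_i:=\{i\}\cup I_i$. In scenario $s_i$, each firm of $A_i$ has target share $\sigma$. In scenario $s_i'$, each firm of $I_i$ has target share $2\sigma$, and firm $i$ has $\sigma e^{-\sigma h\tau_i}$. Set $\omega_{js_i}:=\frac{1+w}2$ and $\omega_{js_i'}:=\frac{1-w}2$ for $j\in A_i$. All other targets and weights are zero. Each firm belongs to at most three sets $A_i$, so (T1)--(T3) hold.

For $j\in I_i$, \eqref{eq:shares} shows that $u_j(p,s_i')>u_j(p,s_i)$ on $J^n$. The worst case of firm $j$ around $P_i$ is then always $(\frac{1+w}2,\frac{1-w}2)$. Around $P_j$, its worst case is either this distribution or the reverse one. Hence
\begin{equation}\label{eq:ideal}
\Phi_j=\sum_{i=1}^n\rho_{P_i}(u_j),\qquad\Phi_j\ge(1-w)\sum_{i=1}^n\E_{P_i}[u_j],\qquad
\frac m4\le\sum_{i=1}^n\E_{P_i}[u_j]\le9m.
\end{equation}

\underline{Step 2: the market}. Let $\pi>0$ be a small rational number that will depend only on $\epsilon$. Put $c_k:=0$ and, as in the construction of cyclic polytopes, $x_k:=(1,k,\dots,k^6)$. For $s\in\{s_i,s_i'\}$, let $H_s$ be a polynomial of degree at most two with $H_s(l)=a_{ls}$ for $l\in A_i$, obtained by Lagrange interpolation. Let $\beta_s$ be the coefficient vector of
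\[
k\mapsto H_s(k)-B\prod_{l\in A_i}(k-l)^2.
\]
This leaves the intercepts of the firms in $A_i$ unchanged. For a suitable $B$ that is polynomial in $n$, all other firms have $e^{a_{ks}}\le\pi/n$.

Add a scenario $0$ with $\alpha_0=1$ and $\beta_0=(\ln(\sigma/n),0,\dots,0)$. Round all entries of all $\beta_s$ to rationals with error at most $\pi n^{-7}$; this changes each profit by a factor $1+O(\pi)$. Take the models
\[
Q_i:=(1-\pi)P_i+\pi[0],\qquad i=1,\dots,n,
\]
and the uniform posterior. The market satisfies Assumption~\ref{ass} and is computable in polynomial time.

\underline{Step 3: comparison}. The ball around $Q_i$ contains $(1-\pi)Q+\pi[0]$ for every $Q$ in the ball around $P_i$. Conversely, by lower semicontinuity of the divergence, every limit of its elements as $\pi\to0$ lies in the ball around $P_i$. The two balls lie in a simplex on three points, so their Hausdorff distance tends to zero, independently of $n$.

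Fix a firm $j$. The models with $j\notin A_i$ contribute $O(\pi)$ in total to $nV_j$ and to $n\bar V_j$. There are at most three other models, and in their scenarios $s_i,s_i'$ the profit of firm $j$ differs from that of the template by $O(\pi)$. Thus, as $\pi\to0$,
\[
nV_j-\Phi_j\to0,\qquad n\bar V_j-\sum_i\E_{P_i}[u_j]\to0,
\]
where the last sum is the one in \eqref{eq:ideal}. The convergence is uniform in the network, in $j$ and in $p\in J^n$.

For small $\pi$, \eqref{eq:ideal} therefore gives $\kappa\le2\sqrt\epsilon$, and \eqref{eq:approx} holds with $\ell=n$ and $\delta=(\sigma^3/340)^2\epsilon$. By Lemma~\ref{lem:sim}(ii), every $\delta$-BDRNE yields a $\gamma$-solution. If $p$ is within $\gamma h/2$ of a $\delta$-BDRNE, computing $z(p)$ to within $\gamma/2$ yields a $1/10$-solution. Since $h\ge\sigma^2\sqrt\epsilon/20$, both claims follow from Lemma~\ref{lem:net}.
\hfill$\Box$

\medskip
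More data need not remove this hardness. Suppose that the prior is uniform and the true distribution is $[0]$, a symmetric MNL market. Every sample of size $N$ has likelihood $\pi^N$ under every model, so the posterior stays uniform. The hard instance is then the game at every sample size, and it is also the limit game of \cite[Section 2.3]{LSX}. In this example the family is misspecified and has several best-fitting models, a case that is expressly allowed there.

When the posterior concentrates on one model, the limit game has $K=1$. We consider that case next.

\begin{theorem}[One model]\label{the:one}
There is an absolute constant $c>0$ such that, for every fixed rational $\epsilon\in(0,1]$, finding a $(c\epsilon^2/\ln^2n)$-BDRNE is PPAD-hard. This holds for markets satisfying Assumption~\ref{ass} with $K=1$, $\kappa\le1/2$, $n$ product characteristics and $n+1$ scenarios, one of which has nominal probability $1-1/n$.
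\end{theorem}

\noindent\textbf{Proof.} By taking disjoint copies of the network, we may assume that $n$ is large in terms of $\epsilon$. Let $S:=\{0,1,\dots,n\}$, with $P(0):=1-1/n$ and $P(j):=n^{-2}$ for $j\ge1$. Let $w$ be the largest mass that a member of the KL ball can give to a fixed scenario $j\ge1$. By the log-sum inequality, it is attained at
\[
Q^j:=w[j]+(1-w)P(\cdot\,|S\setminus\{j\}).
\]
We have $n^{-2}<w<1$ and $\epsilon=\KL(Q^j\|P)\le2w\ln n$. Thus $w\ge\epsilon/(2\ln n)$.

Take $s_j:=0$, $s_j':=j$ and $m:=\sigma^2/n$. Let $\omega_{j0}:=1$, and let all other weights be zero. In scenario $0$, every firm has target share $m$. In scenario $j$, firm $j$ has $me^{-\sigma h\tau_j}$, each firm of $I_j$ has $m+\sigma$, and every other firm has $2m$. Conditions (T1)--(T3) hold. We realize the intercepts by taking zero costs, the unit vectors as characteristics, and $\beta_s:=(a_{ks})_k$.

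By \eqref{eq:shares}, $u_j(p,i)\ge u_j(p,0)$ for $i\ne j$ and $p\in J^n$. Every $Q$ in the ball therefore satisfies
\[
\E_Q[u_j]\ge u_j(p,0)-w\big(u_j(p,0)-u_j(p,j)\big)_+=\Phi_j(p).
\]
On the other hand, $\sum_{i\ge1}u_j(p,i)=O(1)$, and $Q^j(i)\le n^{-2}$ for $i\notin\{0,j\}$. Hence
\[
\bar V_j=\E_P[u_j]\le F_j+O(n^{-2}),\qquad\E_{Q^j}[u_j]\le G_j+O(n^{-2}).
\]
It follows that $0\le V_j-\Phi_j=O(n^{-2})$.

Rounding the intercepts to within $1/n$ changes profits by a factor $1+O(1/n)$. The rounded values can be found in polynomial time, with $w$ computed by bisection. For large $n$, \eqref{eq:approx} holds with $\ell=1$ and $\delta=(\sigma^3\epsilon/(680\ln n))^2$. Moreover, $\Phi_j\ge(1-O(\sigma))F_j$ by \eqref{eq:shares}, so $\kappa\le1/2$. Lemmas~\ref{lem:sim} and \ref{lem:net} complete the proof.
\hfill$\Box$

\subsection{Gauss--Seidel iteration and multiplicity}

The following consequences need no complexity assumption.

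\begin{corollary}\label{cor:gs}
There is an absolute constant $c>0$ such that, for every rational $\epsilon\in(0,1]$, there are markets satisfying Assumption~\ref{ass}, with a common posterior, of each of the following kinds.
\begin{itemize}
\item[(i)] A three-firm market with a nonempty open set of starting points from which the Gauss--Seidel iterate, after every complete sweep, is at distance at least $c\sqrt\epsilon$ from every BDRNE.
\item[(ii)] For every even $n$, a market with $K=n$ and $2^{n/2}$ BDRNE at mutual distance at least $c\sqrt\epsilon$.
\item[(iii)] For every sufficiently large even $n$, a market with $K=1$, $\kappa\le1/2$ and $2^{n/2}$ BDRNE at mutual distance at least $c\epsilon/\ln n$.
\end{itemize}
\end{corollary}

\noindent\textbf{Proof.} For $p\in Y$, call price $j$ low if $z_j(p)\le\gamma$ and high if $z_j(p)\ge1-\gamma$. All thresholds below are $1/3$.

\underline{Part (i)}. Apply the construction of Theorem~\ref{the:many} to $I_1=\{3\}$, $I_2=\{1\}$, $I_3=\{2\}$. Start anywhere in $Y$ with price $3$ low. By Lemma~\ref{lem:sim}(i), successive sweeps end alternately at (high, low, high) and (low, high, low). Each pattern violates \eqref{eq:gate} at node $1$, even with tolerance $3\gamma$. By Lemma~\ref{lem:sim}(ii), the iterates are farther than $\gamma h$ from every BDRNE.

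\underline{Parts (ii) and (iii)}. Divide the nodes into pairs, and make each node the only input of its partner. Apply either construction. In each pair, require one chosen price to be high and the other to be low. This defines a nonempty box in $Y$, and by Lemma~\ref{lem:sim}(i) the best response map sends the box into itself. Each of the $2^{n/2}$ boxes contains a BDRNE by Brouwer's theorem. Distinct boxes are at least $(1-2\gamma)h$ apart.
\hfill$\Box$

\section{Algorithm for solving BDRNE}\label{se:alg}

We now show that the many models in Theorem~\ref{the:many} and the factor $\ln^2n$ in Theorem~\ref{the:one} are both needed, unless PPAD has subexponential algorithms. The firms may have different posteriors. Let $L\ge\max\{n,|S|,K,3\}$ be the input length.

\begin{theorem}\label{the:alg}
Let Assumption~\ref{ass} hold, and let $0<2\delta\le\epsilon\le1$. A $\delta$-BDRNE can be found deterministically in time
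\begin{equation}\label{eq:time}
\exp\Big\{K\,e^{C\epsilon/\sqrt\delta}\,\big(\delta^{-1}\ln L\big)^{C\ln(1/\delta)}\Big\}.
\end{equation}
If $\kappa\le1/2$, the set of all BDRNE can be covered by at most \eqref{eq:time} balls of radius $12\sqrt\delta$.
\end{theorem}

The idea of enumerating small samples is that of Lipton et al.~\cite{LMM}, and the sparsification of convex combinations is Maurey's argument; see \cite{Barman}. Sampling alone would put $\delta$ in place of $\sqrt\delta$ in \eqref{eq:time}. The reason is that estimating a KL worst case to accuracy $\eta$ can require a number of samples exponential in $\epsilon/\eta$; compare \cite{Li}. We show that such a sample gives accuracy $O(\eta h)$ once the prices are known to within $h$. We then decrease $h$ along a nested family of sets that are invariant under best responses.

\subsection{Local estimation of robust profits}

\begin{lemma}\label{lem:stab}
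Let $U,U'$ be positive random variables with finitely many values such that $|\ln U'-\ln U|\le4h\le1$. Let $\eta>0$, $\Lambda:=e^{1+\epsilon/\eta}$, $R\ge1$ and $M\ge3R\,\E U$. Then
\[
\rho(U')-\rho(U)\le8h\eta\,\rho(U)+2e^{-\epsilon(R-1)}\E U+\Lambda\,\E\big|U'\wedge M-U\wedge M\big|.
\]
\end{lemma}

\noindent\textbf{Proof.} Let $r$ be the monotone minimizing density for $U$ from Lemma~\ref{lem:worst}. The left side is at most $\E[r(U'-U)_+]$. We bound this on three events that cover the space.

On $\{r>\Lambda\}$, use $(U'-U)_+\le8hU$. This event is a lower level set of $U$, so \eqref{eq:tails} gives
\[
\E[rU1_{\{r>\Lambda\}}]\le\E[rU]\,\E[r1_{\{r>\Lambda\}}]\le\eta\,\rho(U).
\]
On $\{U>M/3\}$, use $(U'-U)_+\le2U$ and $r\le e^{-\epsilon(R-1)}$. On the rest of the space, $r\le\Lambda$ and $U,U'\le M$.
\hfill$\Box$

\medskip
We next set aside the firms whose robust profit is negligible. Let $\one:=(1,\dots,1)$. By estimating $V_j(\one)/\bar V_j(\one)$, divide the firms into \emph{passive} ones, for which this ratio is at most $\delta/3$, and \emph{active} ones, for which it is at least $\delta/4$. By Lemma~\ref{lem:basic}(i), a passive firm satisfies the $\delta$-BDRNE inequality everywhere in $J^n$, and an active firm satisfies
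\begin{equation}\label{eq:active}
\bar V_j\le11\,V_j/\delta\quad\text{on }J^n.
\end{equation}
We may assume that some firm is active. Let $X_0$ be the set of $p\in J^n$ in which every passive firm has price $1$. For $b,p\in X_0$, put
\[
\Gamma(b,p):=\max_{j\text{ active}}\ \max_{t\in J}\ \ln\frac{V_j(t,p_{-j})}{V_j(b_j,p_{-j})}\in[0,1/2].
\]
Call $b$ a \emph{$\lambda$-response} to $p$ if $\Gamma(b,p)\le\lambda$. We use three facts, which follow from Lemma~\ref{lem:basic}(i), (iv) and $V_j\le\bar V_j$.
\begin{itemize}
\item[(R1)] The $\lambda$-responses to $p$ form a convex set, and each is within $\sqrt{8\lambda}$ of the unique $0$-response.
\item[(R2)] The function $\Gamma$ is continuous, and $p\mapsto\Gamma(p,p)$ is Lipschitz with modulus $4$.
\item[(R3)] If $\Gamma(p,p)\le\delta/2$, then $p$ is a $\delta$-BDRNE.
\end{itemize}

\begin{lemma}[A short list of responses]\label{lem:list}
There is an absolute constant $C_0\ge1$ with the following property. Let $0<\eta\le h\le1/4$ and $\hat p\in X_0$, and put
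\[
T:=Ke^{C\epsilon/\eta}\big(\ln L/(\eta\delta)\big)^C.
\]
In time $e^T$ one can compute a list $\mathcal L(\hat p,h)\subset X_0$ that contains a $C_0\eta h$-response to every $p\in X_0$ with $\|p-\hat p\|\le h$.
\end{lemma}

\noindent\textbf{Proof.} Put
\[
\Lambda:=e^{1+\epsilon/\eta},\qquad R:=1+\frac1\epsilon\ln\frac1{\delta\eta^2},\qquad\zeta:=\frac{\delta\eta^2}{100\Lambda R},
\]
and let $J_\zeta$ be a grid of mesh $\zeta$ in $J$. Fix $p$ as in the statement. We describe a short record of $p$ from which a suitable response can be computed. The list is obtained by trying all possible records.

\underline{Step 1: the record}. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, an empirical distribution function based on $N$ independent samples has uniform error greater than $\zeta$ with probability at most $2e^{-2N\zeta^2}$. Take a union bound over $j$ and $t\in J_\zeta$. For each $\theta$, there is then a sample of $N=O(\zeta^{-2}\ln(L/\zeta))$ scenarios that approximates, to within $\zeta$, the distribution functions under $Q_\theta$ of all the variables $u_j((t,p_{-j}),\cdot)$.

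The record consists of these $KN$ scenarios and two items for each such scenario $s$:
\begin{itemize}
\item the number $\ln D(p,s)$, rounded down to a multiple of $\zeta$;
\item the vector $(q_k(p,s))_k$, with each entry rounded down to a multiple of $\zeta$.
\end{itemize}
We have $1\le D\le1+n$. Since the shares sum to at most $1$, there are at most $(n+1)^{1/\zeta}$ rounded share vectors. The number of records is thus $\exp\{O(KN\zeta^{-1}\ln L)\}$. Using $1/\epsilon\le1/\delta$, this is within the stated bound.

Because $q_j\le1/10$ and
\[
u_j((t,p_{-j}),s)=\frac{t\,e^{a_{js}-\alpha_st}}{e^{a_{js}-\alpha_st}+D(p,s)(1-q_j(p,s))},
\]
the record determines these profits, in the sampled scenarios, up to a factor $1+O(\zeta)$.

\underline{Step 2: the estimator}. Fix $\theta$, $j$ and $t\in J_\zeta$. We regard quantile functions as random variables on $(0,1)$ with Lebesgue measure. Let $U$ and $\hat U$ be the quantile functions, under $Q_\theta$, of $u_j((t,p_{-j}),\cdot)$ and $u_j((t,\hat p_{-j}),\cdot)$. Let $\tilde U$ be the empirical quantile function of the recorded profits. Both $\hat U$ and $\tilde U$ can be computed without knowing $p$.

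By Lemma~\ref{lem:basic}(i), $U$ lies pointwise in the interval $[e^{-2h}\hat U,e^{2h}\hat U]$. Let $U'$ be the pointwise projection of $\tilde U$ onto this interval. Then $|\ln U'-\ln U|\le4h$, and $U'$ lies between $\tilde U$ and $U$. With $M:=9R\,\E U$, we obtain
\[
\E|U'\wedge M-U\wedge M|\le\E|\tilde U\wedge M-U\wedge M|=O(\zeta M).
\]
The last bound holds because the $L^1$ distance between two quantile functions equals that between the distribution functions. Sampling thus contributes at most $\zeta M$, and rounding contributes $O(\zeta M)$.

Since $U'\le eU$, Lemma~\ref{lem:stab} applies in both directions and gives
\[
|\rho(U')-\rho(U)|=O(h\eta)\,\rho(U)+O(\delta\eta^2)\,\E U.
\]
By Lemma~\ref{lem:worst}, $\rho(U)$ is the robust profit for model $\theta$. Average the numbers $\rho(U')$ under $\mu_j$. For an active firm, \eqref{eq:active} and $\eta\le h$ show that the result is $(1+O(\eta h))V_j(t,p_{-j})$.

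For each active firm, let $b_j$ maximize this estimate over $J_\zeta$, and put $b_j=1$ for passive firms. The grid loses a factor of at most $e^{2\zeta}$, and $\Gamma\le1/2$ in any case. Hence $\Gamma(b,p)=O(\eta h)$.
\hfill$\Box$

\medskip
These computations need only finite precision. We first divide the profits of firm $j$ by $\bar V_j(\one)$, working with logarithms. A number of bits polynomial in $L$ and $1/\zeta$ then suffices, and each value of $\rho$ is found from its one-dimensional concave dual problem \cite{HH}.

\subsection{Proof of Theorem~\ref{the:alg}}

Put
\[
\lambda:=\delta/8,\qquad\eta:=\frac{\sqrt\delta}{200C_0},\qquad h_i:=2^{-i-2},\qquad k_0:=\big\lceil(16/\delta)^2\ln(2n)\big\rceil.
\]
Let $i^*\ge0$ be the first index with $h_{i^*}<12\sqrt\delta$. Then $\eta\le h_i$ for $i\le i^*$, and $i^*+1=O(\ln(1/\delta))$. The algorithm is as follows.
\begin{enumerate}
\item Set $\mathcal C_0:=\{\one\}$.
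\item For $i=0,\dots,i^*$, form $\mathcal N_i:=\bigcup_{\hat p\in\mathcal C_i}\mathcal L(\hat p,h_i)$. Let $\mathcal C_{i+1}$ consist of all averages of $k_0$ points of $\mathcal N_i$, with repetitions allowed.
\item Evaluate $\Gamma(p,p)$ to within $\delta/16$ for every $p\in\mathcal C_{i^*+1}$, and return a point with the smallest computed value.
\end{enumerate}

Since $\ln|\mathcal C_{i+1}|\le k_0(\ln|\mathcal C_i|+T)$, we have $\ln|\mathcal C_i|\le(2k_0)^iT$. This gives the running time \eqref{eq:time}.

Every point of $\operatorname{conv}\mathcal N_i$ is within $\delta/16$ of $\mathcal C_{i+1}$. To see this, draw $k_0$ points independently according to the weights of the convex combination, and apply Hoeffding's inequality to each of the $n$ coordinates.

For the analysis, let $X_{i+1}$ be the closed convex hull of all $\lambda$-responses to points of $X_i$. These sets are nonempty, compact and convex. Since $X_1\subset X_0$, induction gives $X_{i+1}\subset X_i$ for all $i$. We claim that
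\begin{equation}\label{eq:net}
\text{every point of $X_i$ is within $h_i$ of $\mathcal C_i$},\qquad0\le i\le i^*.
\end{equation}
This is clear for $i=0$. Suppose that it holds for some $i<i^*$, and let $p\in X_i$. By Lemma~\ref{lem:list}, $\mathcal N_i$ contains a $C_0\eta h_i$-response to $p$. By (R1), every $\lambda$-response to $p$ is within $\sqrt\delta+\sqrt{8C_0\eta h_i}$ of $\mathcal N_i$. Hence every point of $X_{i+1}$ is within this distance of $\operatorname{conv}\mathcal N_i$. As $\sqrt\delta\le h_i/12$, its distance from $\mathcal C_{i+1}$ is at most
\[
\sqrt\delta+\sqrt{8C_0\eta h_i}+\frac\delta{16}\le h_i\Big(\frac1{12}+\frac1{\sqrt{300}}+\frac1{192}\Big)<h_{i+1}.
\]
This proves \eqref{eq:net}.

At the last level, $C_0\eta h_{i^*}<0.06\,\delta<\lambda$. So for every $p\in X_{i^*}$, some $b\in\mathcal N_{i^*}$ has $\Gamma(b,p)<\lambda$. The map
\[
\Psi(p):=\frac{\sum_{b\in\mathcal N_{i^*}}(\lambda-\Gamma(b,p))_+\,b}{\sum_{b\in\mathcal N_{i^*}}(\lambda-\Gamma(b,p))_+}
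\]
is therefore well defined and continuous on $X_{i^*}$. By (R1), $\Psi(p)$ is a $\lambda$-response to $p$, so it lies in $X_{i^*+1}\subset X_{i^*}$. Brouwer's theorem gives a fixed point $p^*$. It lies in $\operatorname{conv}\mathcal N_{i^*}$ and satisfies $\Gamma(p^*,p^*)\le\delta/8$.

Some $p\in\mathcal C_{i^*+1}$ is within $\delta/16$ of $p^*$, and (R2) gives $\Gamma(p,p)\le3\delta/8$. The returned point therefore has $\Gamma\le\delta/2$, and it is a $\delta$-BDRNE by (R3).

Finally, if $\kappa\le1/2$, no firm is passive. Every BDRNE is then a $0$-response to itself, so it belongs to every $X_i$. The covering statement follows from \eqref{eq:net} with $i=i^*$.
\hfill$\Box$

\begin{corollary}[The threshold for one model]\label{cor:threshold}
Fix a rational $\epsilon\in(0,1]$, and consider markets satisfying Assumption~\ref{ass} with $K=1$ and with $L$ polynomial in $n$.
\begin{itemize}
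\item[(i)] Finding a $\delta$-BDRNE is PPAD-hard for $\delta=c\epsilon^2/\ln^2n$.
\item[(ii)] If $\delta\ln^2n\to\infty$, a $\delta$-BDRNE can be found in time $\exp(n^{o(1)})$. The same holds for $K=n^{o(1)}$.
\item[(iii)] For fixed $\delta>0$, a $\delta$-BDRNE can be found in quasi-polynomial time.
\end{itemize}
\end{corollary}

\noindent\textbf{Proof.} Part (i) is Theorem~\ref{the:one}. For the other parts, apply Theorem~\ref{the:alg} with $\min\{\delta,\epsilon/2\}$ in place of $\delta$. In (ii), $e^{C\epsilon/\sqrt\delta}=n^{o(1)}$, and the last factor in \eqref{eq:time} is $\exp\{O((\ln\ln n)^2)\}=n^{o(1)}$. In (iii), the exponent in \eqref{eq:time} is polynomial in $\ln L$.
\hfill$\Box$

\medskip
The problems in (ii) are thus not PPAD-hard, unless every PPAD problem of length $L$ can be solved in time $\exp(L^{o(1)})$.

The same scale governs the geometry of the equilibrium set, with no complexity assumption. Suppose that $K=1$, $\kappa\le1/2$ and $L$ is polynomial in $n$. By Corollary~\ref{cor:gs}(iii), there can be $2^{n/2}$ equilibria at mutual distance at least $c\epsilon/\ln n$. By the covering statement, if $d_n\ln n\to\infty$, at most $\exp(n^{o(1)})$ equilibria can be at mutual distance at least $d_n$.

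\section{Concluding remarks}\label{se:end}

Under Assumption~\ref{ass}, the two ingredients of the BDRNE model have different computational effects. Bayesian averaging alone gives a contraction. A single KL ball makes high accuracy PPAD-hard, but any constant regret remains attainable in quasi-polynomial time. Averaging the worst cases over $n$ models makes regret $c\epsilon$ PPAD-hard. Liu, Su and Xu \cite[Section 5]{LSX} suggest changing the ambiguity set in order to reduce the computational burden. Our results support this suggestion: if the firms share a posterior and use one ball around its predictive distribution, as in \cite{DOD}, then $K=1$ and Corollary~\ref{cor:threshold}(iii) applies.

Several questions remain. First, the constant $c$ is very small and has not been optimized, so the results identify orders of magnitude and do not predict the error in a particular market. Second, our nominal distributions are discrete. We make no claim about the gamma families used in the experiments of \cite{LSX}, and it would be useful to know whether log-concavity restores uniqueness for small radii. Third, we do not know whether the quasi-polynomial time for one model and constant regret can be reduced to polynomial time.

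\begin{thebibliography}{99}

\bibitem{AAF} M. Aksoy-Pierson, G. Allon, and A. Federgruen. Price competition under mixed multinomial logit demand functions. \emph{Management Science}, 59(8):1817--1835, 2013.

\bibitem{Barman} S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carath\'eodory's theorem. In \emph{ACM Symposium on Theory of Computing}, 2015.

\bibitem{DFHM} A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. In \emph{IEEE Symposium on Foundations of Computer Science}, 2022. arXiv:2209.15149.

\bibitem{DOD} C. Dellaporta, P. O'Hara, and T. Damoulas. Decision making under the exponential family: Distributionally robust optimisation with Bayesian ambiguity sets. In \emph{International Conference on Machine Learning}, 2025. arXiv:2411.16829.

\bibitem{DW} J. Dow and S. R. da Costa Werlang. Uncertainty aversion, risk aversion, and the optimal choice of portfolio. \emph{Econometrica}, 60(1):197--204, 1992.

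\bibitem{GS} B. Gangwani and A. Sinha. Data-driven games with coherent risk measures. arXiv:2605.19302, 2026.

\bibitem{HS} M. Hajiaghayi and S. Shin. Settling the time and structural complexity of Bertrand networks. arXiv:2611.22216, 2026.

\bibitem{HH} Z. Hu and L. J. Hong. Kullback--Leibler divergence constrained distributionally robust optimization. \emph{Optimization Online}, 2013.

\bibitem{Lanz} N. Lanzetti, S. Fricker, S. Bolognani, F. D\"orfler, and D. Paccagnan. Strategically robust game theory via optimal transport. arXiv:2507.15325, 2025.

\bibitem{Li} Y. Li. Sample average approximation for distributionally robust optimization with $\phi$-divergences. arXiv:2604.10855, 2026.

\bibitem{LMM} R. J. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. In \emph{ACM Conference on Electronic Commerce}, 2003.

\bibitem{LSX} J. Liu, Z. Su, and H. Xu. Bayesian distributionally robust Nash equilibrium and its application. arXiv:2410.20364, 2024.

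\bibitem{Massart} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18(3):1269--1283, 1990.

\bibitem{PP} C. Papadimitriou and B. Peng. Public goods games in directed networks. In \emph{ACM Conference on Economics and Computation}, 2021.

\bibitem{PVZ} C. Papadimitriou, E.-V. Vlatakis-Gkaragkounis, and M. Zampetakis. The computational complexity of multi-player concave games and Kakutani fixed points. In \emph{ACM Conference on Economics and Computation}, 2023.

\bibitem{SZL} A. Shapiro, E. Zhou, and Y. Lin. Bayesian distributionally robust optimization. \emph{SIAM Journal on Optimization}, 33(2):1279--1304, 2023.

\end{thebibliography}

\end{document}
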